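\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\spn}[1]{\langle #1\rangle}


\begin{document}

\title[Additive energy and obstructions to recovery]{Additive energy, random linear sections and obstructions to signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} Suppose that the Fourier coefficients of a signal $f:\Z_N^d\to\mathbb{C}$ are lost on a set $S$, and that every $U\subset S$ has additive energy $\Lambda(U)\le C|U|^\alpha$. How large can the support $E$ of $f$ be before recovery becomes impossible? Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack showed that $f$ is determined when $|E||S|^{\tau}$ is below a small multiple of $N^d$, for any $\tau>\alpha-2$.

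We prove that the exponent $\alpha-2$ cannot be lowered for any $2<\alpha\le\log_2 6$, even if the small multiple depends arbitrarily on $C$. The examples exist in all large dimensions when $3$ divides $N$, and also for even $N$ when $2<\alpha\le 17/8$. Their Fourier supports are random linear sections of product sets. To control the energy of every subset of such a section, we prove an entropy inequality of Brascamp--Lieb type for submodular functions.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $N\ge 2$ and $\chi(t)=e^{2\pi i t/N}$. A signal is a function $f:\Z_N^d\to\mathbb{C}$. Its Fourier transform and the inversion formula read
$$\widehat f(\xi)=N^{-d}\sum_{x\in\Z_N^d}\chi(-x\cdot\xi)f(x),\qquad f(x)=\sum_{\xi\in\Z_N^d}\chi(x\cdot\xi)\widehat f(\xi).$$
We write $E$ for the support of $f$, and we call the support of $\widehat f$ the Fourier support.

Suppose that we are told $\widehat f(\xi)$ only for $\xi$ outside a set $S$. Donoho and Stark \cite{DS89} showed that these data single out $f$ among signals with at most $|E|$ nonzero values as soon as $|E||S|<N^d/2$. Their tool was the uncertainty principle
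\begin{equation}\label{eq:classical}
|\mathrm{supp}(f)|\cdot|\mathrm{supp}(\widehat f)|\ge N^d\qquad (f\ne0),
\end{equation}
applied to the difference of two candidates. Indicator functions of subgroups give equality in \eqref{eq:classical}, so one expects more when $S$ has little additive structure. Iosevich and Mayeli \cite{IM} obtained results of this kind from restriction estimates. Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack \cite{AIIJMP} developed them in terms of the additive energy
$$\Lambda(U)=|\{(x_1,x_2,x_3,x_4)\in U^4: x_1+x_2=x_3+x_4\}|.$$
One of their recovery conditions, later refined in \cite{Refined}, uses the single number $\Lambda(S)$. Another uses the energy of all subsets of $S$, and it is the subject of this paper.

\begin{definition} A set $S\subset\Z_N^d$ is {\bf $(C,\alpha)$-regular} if $\Lambda(U)\le C|U|^\alpha$ for every $U\subset S$.
\end{definition}

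\begin{theorem}[\cite{AIIJMP,PX}]\label{thm:known} Let $2<\alpha\le3$, and let the set $S$ of lost frequencies be $(C,\alpha)$-regular. A signal with support $E$ is determined, among signals with at most $|E|$ nonzero values, provided that
\begin{equation}\label{eq:known}
C\,|E|\,|S|^{\alpha-2}<c_\alpha N^d,
\end{equation}
where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

With any exponent larger than $\alpha-2$, this is \cite[Theorem 2.2]{AIIJMP}. Pham and Xue \cite[Section 4.2]{PX} reached the exponent $\alpha-2$ itself, working over finite fields. The short proof for $\Z_N^d$ is recalled in Section \ref{sec:monotone}.

\subsection{Sharpness of the exponent} Can $\alpha-2$ be replaced by a smaller number when $C$ is held fixed? Subgroups do not answer this for $\alpha<3$, because a subgroup $S$ is $(C,\alpha)$-regular only if $C\ge|S|^{3-\alpha}$.

There is one value of $\alpha$ at which an answer is easy to find. On $\Z_3^d$, take
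\begin{equation}\label{eq:cube}
f(x)=\prod_{i=1}^d(1-\chi(x_i)).
\end{equation}
Its support is $E=\{1,2\}^d$ and its Fourier support is $S=\{0,1\}^d$. Kane and Tao \cite[Theorem 7]{KT} proved that $S$ is $(1,\alpha)$-regular for $\alpha=\log_26=2.584\ldots$, and for this $\alpha$ we have $|E||S|^{\alpha-2}=3^d$.

Tensor powers cannot reach any smaller $\alpha$. Indeed, the $n$-th power of a set with at least two elements has a subset of size $2^n$ and energy at least $6^n$. One might therefore suspect that a much weaker condition than \eqref{eq:known} suffices below $\log_26$. Our main result shows that it does not.

\begin{theorem}\label{thm:main} Suppose that one of the following holds:
\begin{itemize}
\item[i)] $N$ is divisible by $3$ and $2<\alpha\le\log_26$;
\item[ii)] $N$ is even and $2<\alpha\le 17/8$.
\end{itemize}
Let $0<\varepsilon<\alpha-2$. There are $C,c>0$, depending only on $\alpha$ and $\varepsilon$, such that for every sufficiently large $d$ some nonzero signal $f:\Z_N^d\to\mathbb{C}$ has a $(C,\alpha)$-regular Fourier support $S$ and a support $E$ with
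$$|E|\,|S|^{\alpha-2-\varepsilon}\le e^{-cd}N^d.$$
\end{theorem}

The signals $f$ and $-f$ have the same support, the same $L^1$ and $L^2$ norms, and the same Fourier coefficients outside $S$. No procedure can tell them apart once the frequencies in $S$ are lost. This gives the following consequence.

\begin{corollary} Let $N$ and $\alpha$ be as in Theorem \ref{thm:main}, and let $\tau<\alpha-2$. Theorem \ref{thm:known} becomes false if \eqref{eq:known} is replaced by $|E||S|^\tau<c(N,C,\alpha,\tau)N^d$, for any choice of the positive constants $c(N,C,\alpha,\tau)$.
\end{corollary}

\begin{remark} The same examples satisfy
$$|E|\max_{\emptyset\ne U\subset S}\frac{\Lambda(U)}{|U|^2}\le C|S|^{\varepsilon}N^d.$$
Thus the second additive uncertainty principle stated in \cite[Theorem 1.8]{AIIJMP}, which bounds the left side below by $N^d$, cannot gain a power of $|S|$ even on sets that are regular with $\alpha$ close to $2$.
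\end{remark}

\subsection{The best exponent as a function of \texorpdfstring{$\alpha$}{alpha}} Let $\tau_N(\alpha)$ be the infimum of all $\tau\ge0$ with the following property: for each $C$ there is $c>0$ such that $|E||S|^\tau\ge cN^d$ for every $d$ and every nonzero signal on $\Z_N^d$ with support $E$ and $(C,\alpha)$-regular Fourier support $S$. Theorem \ref{thm:known} gives $\tau_N(\alpha)\le\alpha-2$, and Theorem \ref{thm:main} gives equality in cases i) and ii).

Our construction carries examples from one value of $\alpha$ to all smaller values. It does so for every prime modulus, and whether or not the examples are extremal.

\begin{theorem}\label{thm:monotone} For every prime $p$, the function
$$\alpha\mapsto\frac{1-\tau_p(\alpha)}{3-\alpha}$$
is nondecreasing on $(2,3)$. In particular, if $\tau_p(\alpha)=\alpha-2$ for one $\alpha\in(2,3)$, then the same is true throughout $(2,\alpha]$.
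\end{theorem}

\begin{remark} We do not determine $\tau_N(\alpha)$ outside cases i) and ii). In particular, the range $\log_26<\alpha<3$ is left open. Our examples need $d\to\infty$, and their constant $C$ depends on $\varepsilon$.
\end{remark}

\section{Random linear sections and an entropy inequality}\label{sec:sections}

From now on $\|g\|_q$ is the $\ell^q$ norm for counting measure, and $g*g'(z)=\sum_x g(x)g'(z-x)$. Thus $\Lambda(U)=\|1_U*1_U\|_2^2$. Logarithms without a base are natural.

To lower the energy of the Fourier support in \eqref{eq:cube}, we have to discard frequencies, and we must do so without destroying the sparsity of $f$. Restricting $\widehat f$ to a coset of a subspace $V$ is suitable, since it multiplies the size of the support by at most the index of $V$. The difficulty is to control the energy of \emph{all} subsets of the section. A random subspace is described by $O(d^2)$ random bits, while the subsets are doubly exponential in number, so a direct union bound is not available. The next theorem provides this control.

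\begin{theorem}\label{thm:section} Let $p$ be prime, let $\Sigma_0\subset\Z_p^m$ be nonempty, let $2\le\beta<3$, and let $R_0>0$ satisfy
\begin{equation}\label{eq:seed}
\|g*g\|_2^2\le R_0^{3-\beta}\|g\|_{4/\beta}^4\qquad\text{for all } g\ge0\text{ supported in }\Sigma_0.
\end{equation}
Fix $R>R_0$ and $\alpha>\beta$. Let $V$ be the kernel of a uniformly random linear map $(\Z_p^m)^n\to\Z_p^r$, where $r=\lceil n\log_pR\rceil$. There is a constant $C$, independent of $n$, such that with probability tending to $1$ as $n\to\infty$, all the sets
$$\Sigma_0^n\cap(b+V),\qquad b\in(\Z_p^m)^n,$$
are $(C,\alpha)$-regular.
\end{theorem}

Testing \eqref{eq:seed} on a point mass shows that $R_0\ge1$. We now turn these sections into signals.

\begin{corollary}\label{cor:signal} Let $p$ be prime, and let $f_0$ be a nonzero signal on $\Z_p^m$ with support $E_0$ and Fourier support $\Sigma_0$. Put $K_0=|E_0||\Sigma_0|/p^m$. Suppose that \eqref{eq:seed} holds with $2\le\beta<3$, and that $0\le\tau<1$ satisfies
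\begin{equation}\label{eq:gain}
K_0<(|\Sigma_0|/R_0)^{1-\tau}.
\end{equation}
Then for every $\alpha>\beta$ there are $C,c>0$ such that, for every multiple $N$ of $p$ and all large $d$, some nonzero signal on $\Z_N^d$ has a $(C,\alpha)$-regular Fourier support $S$ and a support $E$ with $|E||S|^\tau\le e^{-cd}N^d$.
\end{corollary}

\begin{proof} By \eqref{eq:classical} we have $K_0\ge1$, so $R_0<|\Sigma_0|$. Choose $R\in(R_0,|\Sigma_0|)$ such that \eqref{eq:gain} remains true with $R$ in place of $R_0$. Fix $b\in\Sigma_0^n$, take $V$ as in Theorem \ref{thm:section}, and put $S=\Sigma_0^n\cap(b+V)$. This set contains $b$, and it contains each other point of $\Sigma_0^n$ with probability $p^{-r}\le R^{-n}$. Hence $\E|S|\le2(|\Sigma_0|/R)^n$. By Markov's inequality and Theorem \ref{thm:section}, for large $n$ we can fix $V$ so that $S$ is $(C,\alpha)$-regular and $|S|\le4(|\Sigma_0|/R)^n$.

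Let $F(x_1,\dots,x_n)=f_0(x_1)\cdots f_0(x_n)$, and define
$$f(x)=\sum_{z\in V^\perp}e^{2\pi i\,z\cdot b/p}F(x-z).$$
Then $\widehat f=|V^\perp|\,\widehat F\,1_{b+V}$, so $f$ is nonzero and has Fourier support $S$. Its support $E$ lies in $E_0^n+V^\perp$, and therefore $|E|\le p^r|E_0|^n\le p(R|E_0|)^n$. It follows that
$$\frac{|E||S|^\tau}{p^{mn}}\le 4p\left(K_0\,(R/|\Sigma_0|)^{1-\tau}\right)^n,$$
which decays exponentially in $n$.

Given $N$ and $d$, take $n=\lfloor d/m\rfloor$ and compose $f$ with the map $\Z_N^d\to\Z_p^{mn}$ that reduces the first $mn$ coordinates modulo $p$. The density of the support is unchanged. The new Fourier support is the image of $S$ under the injective homomorphism $\xi\mapsto((N/p)\xi,0)$, which preserves sizes and energies.
\end{proof}

The proof of Theorem \ref{thm:section} uses randomness only to control subspaces of $V$ of bounded dimension. The passage from these to subsets of arbitrary size rests on the following inequality.

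We write $H$ for Shannon entropy and $I$ for mutual information. For a set function $\rho$ we put
$$\rho(A\mid P)=\rho(A\cup P)-\rho(P).$$
Inside $\rho$, an element or a triple stands for the set of its entries.

\begin{theorem}\label{thm:entropy} For all $B,\eta,\varepsilon>0$ there is an integer $k$ with the following property. Let $Z$ be a finite set, and let $\cT\subset Z^3$, $a_1,a_2,a_3\in[0,1]$ and $L\ge1$. Let $\rho$ be a real function on the subsets of $Z$ of size at most $k+3$ such that
\begin{itemize}
\item[(a)] $0\le\rho(x\mid P')\le\rho(x\mid P)\le B$ whenever $x\in Z$, $P\subset P'$ and $|P'|\le k+2$;
\item[(b)] if $|P|\le k$, then at most $L$ elements $x\in Z$ satisfy $\rho(x\mid P)\le\eta$;
\item[(c)] if $|P|\le k$ and $\bx=(x_1,x_2,x_3)\in\cT$, then $\rho(\bx\mid P)\le\sum_{i}a_i\,\rho(x_i\mid P)$.
\end{itemize}
Then every random element $\bX=(X_1,X_2,X_3)$ of $\cT$ satisfies
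$$H(\bX)\le\sum_{i=1}^3a_iH(X_i)+\varepsilon\log|\cT|+8\log(2L^3).$$
\end{theorem}

\begin{remark} The model for Theorem \ref{thm:entropy} is the discrete Brascamp--Lieb inequality of Christ, Demmel, Knight, Scanlon and Yelick \cite{CDKSY}. In its entropy form (see \cite{CC}), it says that an inequality between dimensions of linear images, valid for all subspaces, implies the same inequality between entropies. Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} applied it to bound the number of words of a linear code in a product set. Linear dimension alone gives only the trivial energy exponent $3$, which is why we allow a general submodular function.

Our $\rho$ is built from a predimension, as in the work of Shelah and Spencer \cite{SS} and Hrushovski \cite{Hr}. The predimension compares coordinate entropy with dimension. The importance of this comparison for random linear codes was shown by Mosheiff, Resch, Ron-Zewi, Silas and Wootters \cite{MRRSW}.
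\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix $\beta\in(\alpha-\varepsilon,\alpha)$ and put $\tau=\alpha-2-\varepsilon$. Then $\beta>2$ and $1-\tau>3-\beta$. In each of the two cases we find a signal $f_0$ with $K_0>1$ such that
\begin{equation}\label{eq:extremal}
\|g*g\|_2^2\le K_0^{-1}|\Sigma_0|^{3-\beta}\|g\|_{4/\beta}^4\qquad\text{for all } g\ge0\text{ supported in }\Sigma_0.
\end{equation}
This is \eqref{eq:seed} with $(|\Sigma_0|/R_0)^{3-\beta}=K_0$. Since $K_0>1$ and $1-\tau>3-\beta$, condition \eqref{eq:gain} then holds, and Corollary \ref{cor:signal} gives the theorem.

\vskip.125in

For part i), take $f_0(x)=1-e^{2\pi ix/3}$ on $\Z_3$. Here $\Sigma_0=\{0,1\}$, $E_0=\{1,2\}$ and $K_0=4/3$. Let $\gamma=\log_26$. By \cite[Lemma 8]{KT},
$$s^\gamma+4(st)^{\gamma/2}+t^\gamma\le(s+t)^\gamma\qquad(s,t\ge0).$$
Together with H\"older's inequality and $\beta\le\gamma$, this gives
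$$\|g*g\|_2^2=g(0)^4+4g(0)^2g(1)^2+g(1)^4\le\|g\|_{4/\gamma}^4\le2^{\gamma-\beta}\|g\|_{4/\beta}^4.$$
Since $2^{\gamma-\beta}=\frac34\cdot2^{3-\beta}$, we have \eqref{eq:extremal}.

\vskip.125in

For part ii), work on $\Z_2^5$. Put $y_i=(-1)^{x_i}$ for $i\le5$ and $y_6=-y_1y_2y_3y_4y_5$, and take
$$f_0(x)=y_1+\dots+y_6.$$
The vector $(y_1,\dots,y_6)$ runs through the $32$ sign patterns with an odd number of minus signs, and $f_0$ vanishes exactly on the $20$ patterns with three. Thus $|E_0|=12$. Also $\Sigma_0=\{e_1,\dots,e_5,e_1+\dots+e_5\}$, so $K_0=9/4$.

Any four distinct elements of $\Sigma_0$ are linearly independent. Hence every additive quadruple in $\Sigma_0$ consists of two pairs of equal elements, and
$$\|g*g\|_2^2=3\|g\|_2^4-2\|g\|_4^4.$$
Normalize $\|g\|_2=1$ and write $\|g\|_4^4=1/u$, where $1\le u\le6$. H\"older's inequality in the form $\|g\|_2^{\beta-1}\le\|g\|_{4/\beta}\|g\|_4^{\beta-2}$ gives $\|g\|_{4/\beta}^4\ge u^{\beta-2}$. Therefore
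$$\frac{\|g*g\|_2^2}{\|g\|_{4/\beta}^4}\le\Big(3-\frac2u\Big)u^{2-\beta}.$$
The logarithmic derivative of the right side is $\frac1u\big(\frac{2}{3u-2}-(\beta-2)\big)$. It is nonnegative on $[1,6]$, because $\beta-2\le\frac18$. The maximum is thus attained at $u=6$, where it equals $\frac49\cdot6^{3-\beta}$. This is \eqref{eq:extremal}. \qed

\section{Proof of Theorem \ref{thm:monotone}}\label{sec:monotone}

We need the standard passage from indicator functions to general functions, which also underlies the recovery results of \cite{AIIJMP} and \cite{PX}.

\begin{lemma}\label{lem:layer} If $S$ is $(C,\alpha)$-regular and $2\le\beta<\alpha\le 3$, then every $g$ supported in $S$ satisfies
$$\|g*g\|_2^2\le C\Big(\frac{\alpha}{\alpha-\beta}\Big)^4|S|^{\alpha-\beta}\|g\|_{4/\beta}^4.$$
\end{lemma}

\begin{proof} We may assume that $g\ge0$ and $\|g\|_{4/\beta}=1$. The quantity $\|g*g\|_2^{1/2}$ is a norm in $g$, being the normalized $L^4$ norm of $\sum_\xi g(\xi)\chi(x\cdot\xi)$. Writing $g=\int_0^\infty1_{\{g>t\}}\,dt$, we get
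$$\|g*g\|_2^{1/2}\le C^{1/4}\int_0^\infty\min\big(|S|,t^{-4/\beta}\big)^{\alpha/4}\,dt=C^{1/4}\frac{\alpha}{\alpha-\beta}|S|^{(\alpha-\beta)/4},$$
as claimed.
\end{proof}

Let $f\ne0$ have support $E$ and Fourier support in $S$. Cauchy--Schwarz and Plancherel give $\|\widehat f\|_2^4\le N^{-d}|E|\,\|\widehat f*\widehat f\|_2^2$. The case $\beta=2$ of the lemma then yields $C|E||S|^{\alpha-2}\ge(1-2/\alpha)^4N^d$. Applied to the difference of two signals, this is Theorem \ref{thm:known} with $c_\alpha=\frac12(1-2/\alpha)^4$.

\begin{proof}[Proof of Theorem \ref{thm:monotone}] Let $2<\alpha_1<\alpha_2<3$. We must show that
\begin{equation}\label{eq:monotone}
1-\tau_p(\alpha_1)\le(1-\tau_p(\alpha_2))\,\frac{3-\alpha_1}{3-\alpha_2}.
\end{equation}
This is clear if the right side is at least $1$, so assume that it is less than $1$. In particular $\tau_p(\alpha_2)>0$. Take any $\tau_1\ge0$ for which $1-\tau_1$ exceeds the right side. Choose $0\le\tau_2<\tau_p(\alpha_2)$ and $2\le\beta<\alpha_1$ so that
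\begin{equation}\label{eq:room}
(1-\tau_1)\,\frac{3-\alpha_2}{3-\beta}>1-\tau_2.
\end{equation}

By the definition of $\tau_p(\alpha_2)$, for some fixed $C$ there are signals $f_0$ with $(C,\alpha_2)$-regular Fourier support $\Sigma_0$ for which $K_0|\Sigma_0|^{\tau_2-1}$ is arbitrarily small. Since $K_0\ge1$, we can take $|\Sigma_0|$ arbitrarily large while keeping $K_0\le|\Sigma_0|^{1-\tau_2}$. By Lemma \ref{lem:layer}, condition \eqref{eq:seed} holds with
$$|\Sigma_0|/R_0=c'\,|\Sigma_0|^{(3-\alpha_2)/(3-\beta)},$$
where $c'>0$ does not depend on $f_0$. By \eqref{eq:room}, some $f_0$ satisfies \eqref{eq:gain} with $\tau=\tau_1$. Corollary \ref{cor:signal} now gives $\tau_p(\alpha_1)\ge\tau_1$, and \eqref{eq:monotone} follows.

For the last assertion, note that the function in the theorem is always at least $1$, with equality exactly when $\tau_p(\alpha)=\alpha-2$.
\end{proof}

\section{Proof of Theorem \ref{thm:section}}\label{sec:proofsection}

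We assume Theorem \ref{thm:entropy}, which is proved in the next section. Put
$$\theta=\log R_0\ge0,\qquad B=m\log p,\qquad a_1=a_2=\frac\beta4,\qquad a_3=\frac12,\qquad a=a_1+a_2+a_3,$$
and fix $\eta>0$ with $\theta+2\eta<\log R$. Since $2\le\beta<3$,
\begin{equation}\label{eq:weights}
a_i\le1,\qquad a_i+a_j\ge1\quad(i\ne j),\qquad 2-a=\frac{3-\beta}{2}>0.
\end{equation}

Let $\nu$ be uniformly distributed on $\{1,\dots,n\}$. For $w\in(\Z_p^m)^n$, the coordinate $w(\nu)$ is a random element of $\Z_p^m$. For a subspace $W\subset(\Z_p^m)^n$, define
$$h(W)=H\big((w(\nu))_{w\in W}\big),\qquad\Delta(W)=h(W)-\theta\dim W.$$
The value of $h(W)$ is unchanged if $w$ runs only through a spanning set of $W$. In particular $\Delta(W+\spn{x})\le\Delta(W)+B$, where $\spn{\cdot}$ denotes the span. Entropy is submodular and dimension is modular, so
\begin{equation}\label{eq:submodular}
\Delta(W+W')+\Delta(W\cap W')\le\Delta(W)+\Delta(W').
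\end{equation}

Our first lemma is the only place where the randomness of $V$ is used.

\begin{lemma}\label{lem:random} Fix an integer $D$. With probability tending to $1$, for every $b$ and every subspace $W\subset V+\spn{b}$ with $\dim W\le D$,
\begin{equation}\label{eq:positive}
\Delta(W)\ge2\eta\dim W-\log R.
\end{equation}
\end{lemma}

\begin{proof} Let $1\le j\le D$. A $j$-tuple of vectors can be viewed as a word of length $n$ over an alphabet of size $p^{mj}$, and $h$ of its span is the empirical entropy of this word. There are at most $(n+1)^{p^{mj}}$ empirical distributions, and one of entropy $t$ is shared by at most $e^{tn}$ words \cite[Section 11.1]{CT}. Hence at most $(n+1)^{p^{mj}}e^{(\theta+2\eta)jn}$ tuples have a span with $h<(\theta+2\eta)j$.

A linearly independent $j$-tuple lies in $V$ with probability $p^{-rj}\le R^{-jn}$. Since $\theta+2\eta<\log R$, with probability tending to $1$ every subspace $W'\subset V$ of dimension at most $D$ has $h(W')\ge(\theta+2\eta)\dim W'$. For $W$ as in the statement, we then have
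$$h(W)\ge h(W\cap V)\ge(\theta+2\eta)(\dim W-1),$$
which implies \eqref{eq:positive}.
\end{proof}

In the next two lemmas, we fix $x_1,x_2\in\Sigma_0^n$ and put $x_3=x_1+x_2$.

\begin{lemma}\label{lem:letter} If $x_1,x_2$ are linearly independent modulo a subspace $W$, then
$$\Delta(W+\spn{x_1,x_2})+(a-1)\Delta(W)\le\sum_{i=1}^3a_i\,\Delta(W+\spn{x_i}).$$
\end{lemma}

\begin{proof} Let $(Y_1,Y_2)$ be any random element of $\Sigma_0^2$, with law $\mu$. Let $Y_3=Y_1+Y_2$, let $\mu_i$ be the law of $Y_i$, and put $g_i=\mu_i^{a_i}$. Then $\|g_1\|_{4/\beta}=\|g_2\|_{4/\beta}=\|g_3\|_2=1$. By Plancherel, Cauchy--Schwarz and \eqref{eq:seed},
$$\|g_1*g_2\|_2^2\le\|g_1*g_1\|_2\,\|g_2*g_2\|_2\le R_0^{3-\beta}.$$
Jensen's inequality and Cauchy--Schwarz now give
\begin{align*}
H(Y_1,Y_2)-\sum_ia_iH(Y_i)&=\E\log\frac{g_1(Y_1)g_2(Y_2)g_3(Y_3)}{\mu(Y_1,Y_2)}\\
&\le\log\sum_{y_1,y_2}g_1(y_1)g_2(y_2)g_3(y_1+y_2)\le\log\|g_1*g_2\|_2\le(2-a)\theta.
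\end{align*}
Apply this to $Y_i=x_i(\nu)$, conditioned on each value of $(w(\nu))_{w\in W}$, and average. We obtain
$$h(W+\spn{x_1,x_2})-h(W)-2\theta\le\sum_ia_i\big(h(W+\spn{x_i})-h(W)-\theta\big).$$
Adjoining $x_1,x_2$ raises the dimension of $W$ by two, and adjoining a single $x_i$ raises it by one. The last display is therefore the asserted inequality.
\end{proof}

The function $\Delta$ is not monotone, so it cannot serve as $\rho$. We repair this by minimizing over larger subspaces. The next lemma shows that the inequality survives, and that the independence assumption is no longer needed.

\begin{lemma}\label{lem:closure} Let $T$ be a subspace containing $x_1$ and $x_2$. For a subspace $W\subset T$, let $\Delta_T(W)$ be the minimum of $\Delta(W')$ over subspaces $W'$ with $W\subset W'\subset T$. Then for every subspace $W\subset T$,
\begin{equation}\label{eq:closure}
\Delta_T(W+\spn{x_1,x_2})+(a-1)\Delta_T(W)\le\sum_{i=1}^3a_i\,\Delta_T(W+\spn{x_i}).
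\end{equation}
\end{lemma}

\begin{proof} The function $\Delta_T$ is nondecreasing. It is also submodular, as one sees by applying \eqref{eq:submodular} to two minimizers. We use induction on the codimension of $W$ in $T$. For each $i$, choose $W_i$ with $W+\spn{x_i}\subset W_i\subset T$ and $\Delta(W_i)=\Delta_T(W+\spn{x_i})$.

\vskip.125in

\emph{Case 1: $W'=W_i\cap W_j$ is larger than $W$ for some $i\ne j$.} Let $l$ be the third index, and put $t=\Delta_T(W')-\Delta_T(W)\ge0$. Replace $W$ by $W'$ in \eqref{eq:closure}. The left side increases by at least $(a-1)t$. On the right, the term with index $i$ does not change, because $W+\spn{x_i}\subset W'+\spn{x_i}\subset W_i$. The same holds for $j$. By submodularity and monotonicity, the remaining term increases by at most $a_lt$, and $a_l\le a-1$ by \eqref{eq:weights}. Hence \eqref{eq:closure} for $W'$, which holds by induction, implies \eqref{eq:closure} for $W$.

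\vskip.125in

\emph{Case 2: $W_i\cap W_j=W$ for all $i\ne j$.} This includes the base case $W=T$. If $x_1,x_2\in W$, the two sides of \eqref{eq:closure} are equal. The images of $x_1,x_2,x_3$ in $T/W$ cannot span a line: two of them would then be nonzero and proportional, so the corresponding $W_i\cap W_j$ would be larger than $W$. We may therefore assume that $x_1,x_2$ are independent modulo $W$. Put
$$W^*=W+\spn{x_1,x_2},\qquad\delta_i=\Delta(W+\spn{x_i})-\Delta(W_i)\ge0.$$

Let $\delta_i,\delta_j$ be the two largest of these three numbers, and let $l$ be the third index. The sum of $W_i/W$ and $W_j/W$ is direct, and $W^*=W+\spn{x_i,x_j}$. It follows that
$$W^*\cap W_i=W+\spn{x_i},\qquad (W^*+W_i)\cap W_j=W+\spn{x_j}.$$
Two applications of \eqref{eq:submodular} give
$$\Delta_T(W^*)\le\Delta(W^*+W_i+W_j)\le\Delta(W^*+W_i)-\delta_j\le\Delta(W^*)-\delta_i-\delta_j.$$
By \eqref{eq:weights} we have $a_l\le(1-a_i)+(1-a_j)$, with both brackets nonnegative. Hence $\delta_i+\delta_j\ge a_1\delta_1+a_2\delta_2+a_3\delta_3$. Using also $\Delta_T(W)\le\Delta(W)$ and Lemma \ref{lem:letter}, we bound the left side of \eqref{eq:closure} by
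$$\Delta(W^*)+(a-1)\Delta(W)-\sum_{s=1}^3a_s\delta_s\le\sum_{s=1}^3a_s\big(\Delta(W+\spn{x_s})-\delta_s\big)=\sum_{s=1}^3a_s\Delta(W_s).$$
This is the right side of \eqref{eq:closure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:section}] Put $\varepsilon=(\alpha-\beta)/4$, and let $k=k(B,\eta,\varepsilon)$ be given by Theorem \ref{thm:entropy}. Choose an integer $q\ge3$, and then an integer $D$, such that
\begin{equation}\label{eq:constants}
\eta q>kB+\log R,\qquad \frac D3\ge\max\Big(k+q,\ \frac{(k+q)B+\log R}{2\eta}\Big).
\end{equation}
None of these numbers depends on $n$. Suppose that $V$ satisfies the conclusion of Lemma \ref{lem:random}. Fix $b$, and put $Z=V+\spn{b}$. For $P\subset Z$ with $|P|\le k+q$, define
$$\rho(P)=\min\{\Delta(W): W\text{ is a subspace},\ P\subset W\subset Z,\ \dim W\le D\}.$$
Taking $W=\spn{P}$ shows that $\rho(P)\le B|P|$. By \eqref{eq:positive} and \eqref{eq:constants}, every minimizer has dimension at most $D/3$. A sum of three minimizers thus still has dimension at most $D$. We check the hypotheses of Theorem \ref{thm:entropy}.

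\vskip.125in

For (a), let $P\subset P'$ with $|P'|<k+q$, and let $x\in Z$. Clearly $\rho(x\mid P')\ge0$. Adjoining $x$ to a minimizer for $P$ shows that $\rho(x\mid P)\le B$. If $W$ and $W'$ are minimizers for $P\cup\{x\}$ and $P'$, then \eqref{eq:submodular} gives
$$\rho(P'\cup\{x\})+\rho(P)\le\Delta(W+W')+\Delta(W\cap W')\le\rho(P\cup\{x\})+\rho(P').$$
This says that $\rho(x\mid P')\le\rho(x\mid P)$.

For (b), let $|P|\le k$, and suppose that $z_1,\dots,z_q\in Z$ are linearly independent and satisfy $\rho(z_i\mid P)\le\eta$. By \eqref{eq:positive} and the preceding paragraph,
$$2\eta q-\log R\le\rho(P\cup\{z_1,\dots,z_q\})\le kB+\eta q,$$
which contradicts \eqref{eq:constants}. The elements $x$ with $\rho(x\mid P)\le\eta$ therefore span a space of dimension less than $q$, and (b) holds with $L=p^q$.

For (c), let $U$ be a nonempty subset of $\Sigma_0^n\cap(b+V)$, and put
$$\cT=\{(x_1,x_2,x_1+x_2):x_1,x_2\in U\}\subset Z^3.$$
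Given $\bx\in\cT$ and $|P|\le k$, let $T$ be the sum of minimizers for the three sets $P\cup\{x_i\}$, and let $W=\spn{P}$. Since $\dim T\le D$,
$$\rho(P\cup\{x_1,x_2,x_3\})\le\Delta_T(W+\spn{x_1,x_2}),\qquad\rho(P)\le\Delta_T(W).$$
By the choice of $T$, we also have $\Delta_T(W+\spn{x_i})=\rho(P\cup\{x_i\})$. Lemma \ref{lem:closure} yields
$$\rho(P\cup\{x_1,x_2,x_3\})+(a-1)\rho(P)\le\sum_ia_i\,\rho(P\cup\{x_i\}),$$
and subtracting $a\rho(P)$ gives (c).

\vskip.125in

It remains to express the energy through entropies. Let $\omega=1_U*1_U$, and let $\bX$ take the value $(x_1,x_2,x_3)\in\cT$ with probability $\omega(x_3)/\Lambda(U)$. Then $X_3=z$ with probability $\omega(z)^2/\Lambda(U)$, so
$$2H(\bX)-H(X_3)=\E\left[2\log\frac{\Lambda(U)}{\omega(X_3)}-\log\frac{\Lambda(U)}{\omega(X_3)^2}\right]=\log\Lambda(U).$$
Since $|\cT|=|U|^2$, Theorem \ref{thm:entropy} gives
$$\log\Lambda(U)\le\frac\beta2\big(H(X_1)+H(X_2)\big)+4\varepsilon\log|U|+16\log(2L^3).$$
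Both $H(X_1)$ and $H(X_2)$ are at most $\log|U|$. We conclude that $\Lambda(U)\le(2L^3)^{16}|U|^\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:proofentropy}

We build a random set $P$ in stages, so as to lower the mean of $\rho(\bX\mid P)$ while revealing little information about $\bX$. At stage $j$ we are willing to reveal $s_j$ units of information for each unit of decrease, and $s_j$ rises slowly. The information revealed about $\bX$ is then at most the price times the decrease. On the other hand, no decrease of $\rho(X_i\mid P)$ can be much cheaper, since it would have been taken at the previous stage. Summing over the stages bounds $H(\bX)$ from above and each $H(X_i)$ from below.

The quantity minimized at each stage is the Lagrangian of rate--distortion theory \cite[Chapter 10]{CT}. The sizes of the sets are controlled by a pigeonhole argument like the one in Tao's entropy regularity lemma \cite{Tao}. The lower bound uses a conditionally independent copy, as in the work of Zhang and Yeung \cite{ZY}.

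\begin{proof}[Proof of Theorem \ref{thm:entropy}] Choose an integer $J$, and then an integer $M$, so large that
\begin{equation}\label{eq:JM}
\frac{6B}{\eta}\Big(\frac1J+\frac{3J+7}{M}\Big)\le\varepsilon.
\end{equation}
Put $k_j=3M^{J+1-j}$ for $1\le j\le J+1$, and let $k=k_1+\dots+k_J$. This depends only on $B$, $\eta$ and $\varepsilon$. Given the data of the theorem, set
$$\sigma=\frac{2\log|\cT|}{\eta J},\qquad s_j=j\sigma,\qquad\kappa=\frac{3Bs_J}{M},\qquad\lambda=\log(2L^3).$$

Adjoin the entries of a triple $\bx$ to a set one at a time, starting with $x_i$. By (a), whenever $P\subset P'$ and $|P'|\le k$,
\begin{equation}\label{eq:range}
0\le\rho(x_i\mid P)\le\rho(\bx\mid P)\le3B
\end{equation}
and
\begin{equation}\label{eq:drop}
\rho(\bx\mid P)-\rho(\bx\mid P')\ge\rho(x_i\mid P)-\rho(x_i\mid P').
\end{equation}

\vskip.125in

\emph{The construction.} We define random sets $Q_1,\dots,Q_J\subset Z$, jointly distributed with $\bX$, such that $|Q_j|\le k_j$. Write $\cF_j=(Q_1,\dots,Q_j)$ and $P_j=Q_1\cup\dots\cup Q_j$, with $P_0=\emptyset$, and put
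$$u_j=\E\,\rho(\bX\mid P_j),\qquad v_{i,j}=\E\,\rho(X_i\mid P_j).$$
Suppose that $\cF_{j-1}$ has been defined. For an integer $0\le t\le M$, let
$$\phi(t)=\min_Q\Big(I(\bX;Q\mid\cF_{j-1})+s_j\,\E\,\rho(\bX\mid P_{j-1}\cup Q)\Big).$$
The minimum is over all conditional laws, given $(\bX,\cF_{j-1})$, of a set $Q\subset Z$ with $|Q|\le tk_{j+1}$. It exists by compactness.

The function $\phi$ is nonnegative and nonincreasing, and $\phi(0)=s_ju_{j-1}\le3Bs_J$. Hence $\phi(t+1)\ge\phi(t)-\kappa$ for some $t<M$. Let $Q_j$ attain $\phi(t)$ for such a $t$. From $\phi(t)\le\phi(0)$ we get
\begin{equation}\label{eq:paid}
I(\bX;Q_j\mid\cF_{j-1})\le s_j(u_{j-1}-u_j).
\end{equation}
Now let $Q$ be any random set with $|Q|\le k_{j+1}$, jointly distributed with $(\bX,\cF_j)$. Then $Q_j\cup Q$ is a competitor for $\phi(t+1)$, and in particular $|P_j\cup Q|\le k$. By the chain rule,
$$I(\bX;Q_j\cup Q\mid\cF_{j-1})\le I(\bX;Q_j\mid\cF_{j-1})+I(\bX;Q\mid\cF_j).$$
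From $\phi(t+1)\ge\phi(t)-\kappa$ we therefore get
\begin{equation}\label{eq:stable}
I(\bX;Q\mid\cF_j)\ge s_j\big(u_j-\E\,\rho(\bX\mid P_j\cup Q)\big)-\kappa.
\end{equation}

\vskip.125in

\emph{The last stage.} Apply \eqref{eq:stable} with $j=J$ and $Q=\{X_1,X_2,X_3\}$, which is allowed since $k_{J+1}=3$. This gives
$$H(\bX\mid\cF_J)\ge s_Ju_J-\kappa.$$
For a bound in the other direction, note that the event $\rho(\bX\mid P_J)>\eta$ has probability at most $u_J/\eta$. Outside this event, \eqref{eq:range} and (b) leave at most $L^3$ possibilities for $\bX$ once $\cF_J$ is known. Conditioning on whether the event occurs, we obtain
$$H(\bX\mid\cF_J)\le\log2+\log(L^3)+\frac{u_J}{\eta}\log|\cT|=\lambda+\frac12s_Ju_J.$$
The two inequalities together imply
\begin{equation}\label{eq:last}
s_Ju_J\le2\lambda+2\kappa,\qquad H(\bX\mid\cF_J)\le2\lambda+\kappa.
\end{equation}

\vskip.125in

\emph{An upper bound for $H(\bX)$.} By the chain rule, \eqref{eq:paid} and summation by parts,
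$$H(\bX)-H(\bX\mid\cF_J)\le\sum_{j=1}^Js_j(u_{j-1}-u_j)=\sigma\sum_{j=0}^{J-1}u_j-s_Ju_J.$$
Using $u_0\le3B$ and \eqref{eq:last}, we find that
\begin{equation}\label{eq:upper}
H(\bX)\le\sigma\sum_{j=1}^Ju_j+3B\sigma+2\lambda+\kappa.
\end{equation}

\vskip.125in

\emph{A lower bound for $H(X_i)$.} Fix $i$ and $1\le j<J$. Draw $Q$ from the conditional law of $Q_{j+1}$ given $(X_i,\cF_j)$, conditionally independently of $\bX$. Then $(X_i,\cF_j,Q)$ has the same law as $(X_i,\cF_j,Q_{j+1})$, and
$$I(\bX;Q\mid\cF_j)=I(X_i;Q\mid\cF_j)=I(X_i;Q_{j+1}\mid\cF_j).$$
By \eqref{eq:drop},
$$u_j-\E\,\rho(\bX\mid P_j\cup Q)\ge v_{i,j}-\E\,\rho(X_i\mid P_j\cup Q)=v_{i,j}-v_{i,j+1}.$$
Thus \eqref{eq:stable} gives $I(X_i;Q_{j+1}\mid\cF_j)\ge s_j(v_{i,j}-v_{i,j+1})-\kappa$. Summing over $j$ with the chain rule, we get
$$H(X_i)\ge\sum_{j=1}^{J-1}s_j(v_{i,j}-v_{i,j+1})-J\kappa=\sigma\sum_{j=1}^Jv_{i,j}-s_Jv_{i,J}-J\kappa.$$
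Since $v_{i,J}\le u_J$, it follows from \eqref{eq:last} that
\begin{equation}\label{eq:lower}
\sigma\sum_{j=1}^Jv_{i,j}\le H(X_i)+2\lambda+(J+2)\kappa.
\end{equation}

\vskip.125in

\emph{Conclusion.} Hypothesis (c) gives $u_j\le\sum_ia_iv_{i,j}$ for every $j$. Insert this in \eqref{eq:upper}, and use \eqref{eq:lower} and $a_1+a_2+a_3\le3$. The result is
$$H(\bX)\le\sum_{i=1}^3a_iH(X_i)+8\lambda+3B\sigma+(3J+7)\kappa.$$
By \eqref{eq:JM}, the last two terms add up to at most $\varepsilon\log|\cT|$.
\end{proof}

\end{document}
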